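\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb F}
\newcommand{\luk}{\L ukasiewicz}
\newcommand{\stage}[1]{\smallskip\noindent{\it #1.}\ }
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\nxt}{next}

\title{Drawing sound conclusions from damaged proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A derivation in a Hilbert calculus for boolean logic is {\it $e$-stable} if it still contains a derivation of its conclusion after any $e$ of its lines, premises included, have been deleted. Repetition makes a proof of $S$ lines $e$-stable at the cost of $(e+1)S$ lines. We show that, for a tautology with $s\leq S$ subformulas, $(e+1)\,s\,(\log S)^{O(1)}+S^{O(1)}$ lines suffice. More generally, the stability of a consequence in the sense of Mundici and Picardi can be passed on from the premises to the whole derivation. For instance, suppose that a set of at most $S$ clauses of width three stays unsatisfiable after the deletion of any fraction $\varepsilon$ of its members, and that this fact has a proof of $S$ lines. Then the set has a refutation of $S^{O(1)}$ lines which survives the deletion of any fraction $\varepsilon/(\log S)^{O(1)}$ of its lines. If length is unrestricted, every tautology with $s$ subformulas has a proof which survives the deletion of a fraction $\Omega(1/s)$ of its lines, and this is optimal in the worst case. All bounds count lines, not symbols.
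\end{abstract}

\maketitle

\section{Foreword}

We fix a sound and complete Hilbert calculus for boolean logic in the connectives $\neg,\wedge,\vee$. It has finitely many axiom schemes, and modus ponens is its only rule, with $\alpha\to\beta$ short for $\neg\alpha\vee\beta$. The {\it length} of a derivation is its number of lines, and $s(\phi)$ is the number of distinct subformulas of $\phi$.

Let $I=(\Phi_1,\dots,\Phi_k;\,e_1,\dots,e_k)$, where $k\geq0$ and each $\Phi_i$ is a list of more than $e_i\geq 0$ formulas. A formula $\omega$ {\it follows stably} from $I$ if it follows from whatever is left when $e_i$ members are removed from each $\Phi_i$. Mundici and Picardi \cite{MP} introduced this notion and translated it into infinite-valued \luk\ logic \L$_\infty$. In their setting the premises may fail, but the reasoning may not. Here both may fail. The {\it Stable Derivation problem} is the following.

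\smallskip
\noindent INSTANCE: A formula $\omega$ that follows stably from $I$, and an integer $e\geq0$.

\smallskip
\noindent QUESTION: How long must a derivation of $\omega$ from $\Phi_1\cup\dots\cup\Phi_k$ be, if it is still to contain such a derivation after any $e$ of its lines have been deleted?

\smallskip
Writing a derivation $e+1$ times charges each fault the price of the whole argument. We show that a much lower price is enough. Put
\begin{equation}\label{eq:norm}
\|I,\omega\|=s(\omega)+\sum_{i=1}^k\frac1{e_i+1}\sum_{\phi\in\Phi_i}s(\phi).
\end{equation}
Let $S$ bound the size of $I$ and $\omega$, and the length of an ordinary proof that $\omega$ follows stably from $I$. In Theorem \ref{thm:main} we prove that
\[
(e+1)\,\|I,\omega\|\,(\log S)^C+S^C
\]
lines suffice, where $C$ depends only on the calculus. Thus the difficulty of the argument enters the price of a fault only through $\log S$. For premises of bounded size, the tolerable fraction of faulty premises becomes, up to this logarithmic factor, a tolerable fraction of faulty lines (Corollary \ref{cor:fraction}). The ordinary proof may be replaced by a derivation in \L$_\infty$ (Corollary \ref{cor:luk}). For tautologies, Theorem \ref{thm:linear} removes the logarithms, at the cost of a doubly exponential additive term. Proposition \ref{prop:lower} gives lower bounds on the price of a fault.

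As an example, take the $O(n)$ clauses that place $2n$ pigeons in $n$ holes along the edges of a bounded-degree expander, in which any $\delta n$ pigeons can be matched. A refutation needs more than $\delta n$ premises, so $e+1$ separate refutations take $\Omega(en)$ lines. But every valuation falsifies at least $n$ clauses, and a counting argument as in \cite{Bu87} proves this in polynomial length. Hence $e(\log n)^{O(1)}+n^{O(1)}$ lines withstand $e$ deletions.

We know of no earlier work on this problem. Its closest relative is reliable computation with unreliable gates \cite{vN,Sp}, especially with adversarial faults \cite{GS,ABGNV}. The last two papers bound the faults in each layer of a circuit. Here the bound is global, so whole stages of the argument may vanish, and the premises come unencoded. Moreover, correct values are not enough: the conclusion must be derivable from the surviving lines. We borrow self-correction of polynomials from \cite{BLR,RS}, arithmetization and degree reduction from \cite{LFKN,Sh}, and certificates of vanishing from \cite{BS}. Proposition \ref{prop:transfer} is in the spirit of verifiable secret sharing \cite{BGW}. Theorem \ref{thm:linear} is a counterpart for proofs of Potechin's theorem on amortized branching programs \cite{Po}, and shares its device of treating all functions at once.

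Section \ref{sec:tables} shows how to reason about one table of polynomial values despite deletions. Section \ref{sec:registers} uses tables to hold long strings of bits, and Section \ref{sec:transfer} deals with strings that have been destroyed altogether. For background on lengths of proofs see \cite{CR,Kr}, and for \L$_\infty$ see \cite{CDM}.

\section{Stable derivations in boolean logic}

\begin{definition}
A {\it text} is a finite list of formulas, with repetitions allowed. Given a set $\Phi$ of premises and a set of deleted lines, a line {\it stands} if it is not deleted and is an axiom, a premise, or a consequence by modus ponens of two earlier standing lines. A formula stands if one of its occurrences does. A derivation of $\omega$ from $\Phi$ is {\it $e$-stable} if $\omega$ stands whenever at most $e$ lines are deleted.
\end{definition}

A line that does not stand in the undamaged text never stands, and can be dropped. So it will be enough to construct texts in which $\omega$ always stands.

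We identify a boolean circuit with the formula it unfolds to. Two standard facts are used without mention. Substitution does not change the length of a proof. By truth tables, a tautology with $n$ variables and $s$ subformulas has a proof of length $2^{O(n)}s^{O(1)}$.

Let $\Theta(I,\omega)$ be the formula
\begin{center}
``if, for each $i$, at most $e_i$ members of $\Phi_i$ are false, then $\omega$'',
\end{center}
the false members being counted by balanced trees of binary adders. It is a tautology iff $\omega$ follows stably from $I$. For $k=0$ it is just $\omega$. A {\it refutation} is a derivation of a fixed contradiction $\bot$.

Call a compound subformula of a tautology {\it essential} if replacing all its occurrences by one new variable gives a non-tautology. Part (ii) below adapts the usual linear lower bound on proof length \cite{Bu95}.

\begin{proposition}\label{prop:lower}
Let an $e$-stable derivation of $\omega$ have length $L$.
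\begin{itemize}
\item[(i)] Suppose $\omega$ is not a tautology, and let $\Psi$ list the lines that are premises. Then $\omega$ follows stably from $J=(\Psi;e)$. If $\omega$ and the premises have at most $b$ subformulas each, then $L\geq(e+1)\|J,\omega\|/(2b)$.
\item[(ii)] If there are no premises and $\omega$ has $r$ essential subformulas, then $L=\Omega((e+1)r)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The first claim is soundness. Further, $L\geq e+1$ and $\|J,\omega\|\leq b+bL/(e+1)$.

(ii) Fix a scheme for each axiom line, and call the instances of its compound subformulas {\it active} in that line. In a line of the form $\neg\alpha\vee\beta$, also call $\neg\alpha$ and the line itself active. Each line has $O(1)$ active formulas. Let $\psi$ be essential, and delete the lines in which it is active. By induction, every standing line remains a tautology when $\psi$ is replaced by a new variable. So $\omega$ does not stand, and $\psi$ was active in more than $e$ lines.
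\end{proof}

We shall twice need the following standard kind of sampling argument.

\begin{proposition}\label{prop:sample}
Let $A$ have $n$ elements, and let the disjoint sets $V_1,V_2,\dots$ have at most $\mu n$ elements in all, for an integer $\mu\geq1$. For each $a\in A$ let a {\rm sample} be a random list of at most $g$ points, each uniformly distributed in some $V_i$. Let
\[
r=8\mu+5,\qquad \nu\geq r,\qquad 0<\beta\leq(\nu g)^{-2}.
\]
Then one can fix $\nu$ samples for each $a$ with the following property. For any sets $B_i\subseteq V_i$ of density at most $\beta$, fewer than $\beta n/2$ elements $a$ have $r$ or more samples that meet $\bigcup_i B_i$.
\end{proposition}

\begin{proof}
Draw the samples independently, and put $j=\lceil\beta n/2\rceil$. For fixed sets $B_i$, a given $a$ has $r$ such samples with probability at most $(\nu g\beta)^r\leq\beta^{r/2}$. There are at most $(6/\beta)^j\leq\beta^{-2j}$ sets of $j$ elements of $A$, and at most $(3/\beta)^{\beta\mu n}\leq\beta^{-4\mu j}$ choices of the $B_i$. The probability of failure is thus at most $\beta^{(r/2-2-4\mu)j}<1$.
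\end{proof}

\section{The text associated to a program of tables}\label{sec:tables}

Fix premises $\Phi$, a prime $q\geq5$, and integers $\ell\geq q$ and $M\geq1$. A text is {\it short} if it has $\ell^{O(1)}$ lines. An element of $\F=\mathbb Z/q\mathbb Z$ is represented by a tuple of $\lceil\log q\rceil$ formulas, read as a binary number modulo $q$. Equations over $\F$ are then boolean formulas. Valid implications about boundedly many elements have short proofs. Hence so have linear algebra on $\ell^{O(1)}$ elements, and the expansion of a product of boundedly many sums of that size.

\begin{definition}
A {\it table} $p$, of dimension $m_p\leq M$ and degree $d_p\leq q-2$, is a family of tuples $p(a)$, $a\in\F^{m_p}$, of new variables. These tuples are its {\it entries}.

An {\it array} $\Gamma$ of dimension $m\leq M$ is a family of circuits $\Gamma_a$, $a\in\F^m$, with at most $\ell$ nodes each. The gates compute arbitrary maps $\F^3\to\F$. The inputs are constants, entries, and formulas free of entry variables, read as $0$ or $1$. The {\it difference equations of degree $d$} of $\Gamma$ are
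\begin{equation}\label{eq:diff}
\Gamma_a=\sum_{t=1}^{d+1}\gamma_t\,\Gamma_{a+tb}\quad(a,b\in\F^m),
\qquad\mbox{where } \gamma_t=(-1)^{t+1}\binom{d+1}{t}.
\end{equation}
Together they say that each map $t\mapsto\Gamma_{a+tb}$ is a polynomial of degree at most $d$. The difference equations of a table $p$ are those of degree $d_p$. An array is {\it algebraic} if each of its difference equations of degree $q-2$ is derivable in $\ell$ lines from the difference equations of the tables occurring in it.
\end{definition}

An {\it identity} $\Gamma=\Gamma'$ is the family of equations $\Gamma_a-\Gamma'_a=0$.

\begin{definition}\label{def:program}
A {\it program} is a list of steps, which produce tables and identities. A step {\it cites} at most $\ell$ earlier tables and identities, including all earlier tables it mentions. A formula is {\it locally derivable} at that step if it is derivable in $\ell$ lines from $\Phi$, the cited identities, and the difference equations of the cited tables. There are four kinds of steps.
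\begin{itemize}
\item[(T1)] {\it Assert} $\Gamma=0$, where $\Gamma$ is algebraic and each $\Gamma_a=0$ is locally derivable. This produces the identity $\Gamma=0$.
\item[(T2)] {\it Store} an algebraic array $\Gamma$ in a new table $p$ of the same dimension. The difference equations of degree $d_p$ of $\Gamma$ must be locally derivable, and the tables in $\Gamma$ must have dimension at most $m_p+1$. This produces $p$ and $p=\Gamma$.
\item[(T3)] {\it Vote} on tables $p_1,p_2,p_3$ of equal dimension and degree, citing the identities $p_i=p_{i+1}$ (indices modulo $3$). This produces a new table $p$ of that dimension and degree, and the identities $p=p_i$.
\item[(T4)] {\it Name} a table $p$ of dimension $0$. This introduces a new variable $\tau$, which later steps may use as a formula. It produces the identity $p^{q-1}=\tau$.
\end{itemize}
Suppose some steps are declared {\it spoiled}. The products of an unspoiled step (T1), (T2) or (T4) are {\it intact} if everything it cites is intact. For an unspoiled step (T3), if $p_i=p_{i+1}$ is intact, then so are $p$ and $p=p_i$. An identity produced by several steps is intact as soon as one of them makes it so. The variable $\tau$ is always available, even when its identity is not intact.
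\end{definition}

The tables in an intact identity are themselves intact.

\begin{proposition}\label{prop:tables}
Let the $T$ steps of a program carry positive weights with sum $w\geq1$. Suppose the $0$-dimensional identity $\omega=1$ is intact whenever the spoiled steps have total weight less than $1$. Then for every $e$ there is an $e$-stable derivation of $\omega$ from $\Phi$ of length at most
$\ell^{O(1)}\bigl(w(e+1)+Tq^{5M}\bigr)$.
\end{proposition}

\begin{proof}
Each step contributes one part of the text, in the order of the program. Given a deletion of at most $e$ lines, declare a step of weight $w'$ spoiled if its part has lost at least $w'(e+1)$ lines. The spoiled steps weigh less than $1$.

Each entry $p(a)$ will be assigned a tuple $\langle p,a\rangle$ of ordinary formulas, and each $\tau$ will be replaced by an ordinary formula. A vector of $\F^M$ is truncated whenever it is used in a lower dimension. For $b\in\F^M$ put
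\[
p^b(a)=\sum_{t=1}^{d_p+1}\gamma_t\langle p,a+tb\rangle ,
\]
and let $\Lambda_p(a,b)$ be the formula $\langle p,a\rangle=p^b(a)$. Let $\Gamma^b_a$ result from $\Gamma_a$ by replacing each entry $p(x)$ with $p^b(x)$. For numbers $\beta\leq\eta$ chosen below, we maintain two conditions.
\begin{itemize}
\item[(A)] An intact table $p$ has a set $B_p\subseteq\F^{m_p}$ of density at most $\beta$ such that, for $a\notin B_p$, the formula $\Lambda_p(a,b)$ stands for all but a fraction $\eta$ of the $b$.
\item[(B)] For an intact identity $\Gamma=0$, the formula $\Gamma_a^b=0$ stands for all but a fraction $\eta$ of the pairs $(a,b)$.
\end{itemize}
By (A), a uniformly random $\Lambda_p(a,b)$ fails to stand with probability at most $2\eta$. Call $b$ {\it clean} for $p(a)$ if $a+tb\notin B_p$ for $t=1,\dots,d_p+1$. Call it clean for $\Gamma_a$ if it is clean for all entries in $\Gamma_a$.

\stage{Recovering formulas}
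A {\it seed} is a uniformly random triple $(c,c',c'')$ of vectors in $\F^M$. Call a formula, which may depend on $c$, {\it recoverable} if it has a short derivation, depending on the seed, from $\Phi$ and from earlier formulas that each stand with probability at least $1-2\eta$. For an intact table $p$ and an intact identity $\Gamma=0$, the following are recoverable.

(a) {\it Each difference equation of $p^c$.} The one at $(a,b)$ is a linear combination of the equations $\Lambda_p(x,b)$ with $x=a+sc$ and $1\leq s\leq d_p+1$. Here $x$ is uniformly distributed. Consider the square matrix with entries
\[
\langle p,\ x+tb+uc'+tuc''\rangle,\qquad 0\leq t,u\leq d_p+1.
\]
By linear algebra on this matrix, $\Lambda_p(x,b)$ follows from the equations $\Lambda_p(x+tb,c'+tc'')$ for all $t$ and $\Lambda_p(x+uc',b+uc'')$ for $u\geq1$. Each of these is uniformly distributed.

(b) {\it The equation $p^b(a)=p^c(a)$, if $b$ is clean for $p(a)$.} The equations $\Lambda_p(a+tb,c+tc')$ and $\Lambda_p(a+uc,b+uc')$, for $t,u\geq1$, show that both sides equal $\sum_{t,u\geq1}\gamma_t\gamma_u\langle p,a+tb+uc+tuc'\rangle$. The former have a base point outside $B_p$ and a uniform direction. The latter are uniformly distributed.

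(c) {\it The equation $\Gamma_a^c=0$, for every $a$.} The difference equations of degree $q-2$ of $\Gamma$ have short derivations from those of its tables. By (a) we thus recover $\Gamma^c_a=\sum_{t\neq0}\gamma_t\Gamma^c_{a+tc'}$. The pairs $(a+tc',c)$ are uniformly distributed, so (B) applies.

By (a) and (c), a local derivation from intact citations gives a recoverable formula when each entry $p(x)$ is replaced by $p^c(x)$. By (b), $\Gamma_a^b=\Gamma_a^c$ is recoverable for any array on intact tables, if $b$ is clean for $\Gamma_a$.

\stage{Writing the text}
Put $r=8\ell q+5$ and $\nu=2r-1$. A step has $O(1)$ families of target formulas, indexed by pairs $(a,b)$. For each target and seed we shall describe a short text, its {\it block}, which does not depend on the deletion. Let $\ell_1=\ell^{O(1)}$ bound the length of a block and the number of earlier formulas it uses. This bound does not depend on $\beta$ or $\eta$. Set
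\[
\eta=\frac1{8\ell_1},\qquad
\beta=\min\Bigl(\frac{\eta}{4\ell q},\frac1{(\nu\ell q)^2}\Bigr),\qquad
\varepsilon=\frac{\beta\eta}8 .
\]
If a family has $P\leq q^{5M}$ blocks and its step has weight $w'$, write each block $\lceil w'(e+1)/(\varepsilon P)\rceil$ times. This gives the claimed length.

In an unspoiled step, less than a fraction $\varepsilon$ of the blocks of a family have all their copies damaged. Call an index $(a,b)$ {\it exceptional} if this happens for at least half of its seeds. At most a fraction $2\varepsilon$ of the indices are exceptional. For a recoverable target, all the required earlier formulas stand for at least $3/4$ of the seeds. Hence {\it a recoverable target with a non-exceptional index stands}. We now check (A) and (B) for products that are intact.

\stage{Step {\rm (T1)}}
The targets are $\Gamma_a^b=0$, derived from $\Gamma_a^c=0$ and $\Gamma_a^b=\Gamma_a^c$. A target is recoverable if $b$ is clean for $\Gamma_a$. So at most a fraction $\ell q\beta+2\varepsilon\leq\eta$ fail to stand.

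\stage{Step {\rm (T2)}}
Apply Proposition \ref{prop:sample} with $\mu=g=\ell q$, a sample for $a$ being the list of positions read by $\Gamma_a^b$ for a random $b$. We obtain directions $b_{a1},\dots,b_{a\nu}$ such that, whatever the sets in (A), all but a fraction $\beta/2$ of the points $a$ are {\it good}: at least $r$ of their directions are clean for $\Gamma_a$. Define $\langle p,a\rangle$ as the bitwise majority of the least residues of the values $v_j=\Gamma_a^{b_{aj}}$.

For good $a$, the equation $\langle p,a\rangle=\Gamma^c_a$ is recoverable. The block includes the derivations of $v_j=\Gamma_a^c$ given by (b) for all $j$, clean or not. Let $D_{ij}$ say that at least $j$ of $v_1,\dots,v_i$ equal $\Gamma_a^c$. For all $i,j$ the block derives $D_{ij}$ twice: from $D_{i-1,j}$, and from $D_{i-1,j-1}$ and $v_i=\Gamma^c_a$. It proves the $D_{i0}$ outright, and derives the desired equation from $D_{\nu r}$. Thus it works whichever $r$ directions are clean.

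The first family of targets is $\Lambda_p(a,b)$. By the difference equations of $\Gamma^c$, this target is recoverable if $a,a+b,\dots,a+(d_p+1)b$ are good. Let $B_p$ consist of the points that are not good, and of the points $a$ for which $(a,b)$ is exceptional for more than a fraction $\eta/2$ of the $b$. Its density is at most $\beta/2+4\varepsilon/\eta=\beta$. For $a\notin B_p$, at most a fraction $q\beta/2+\eta/2\leq\eta$ of the targets fail to stand. This is (A).

The second family is $p^b(a)=\Gamma_a^b$, derived through
\[
p^b(a)=\sum_t\gamma_t\Gamma^c_{a+tb}=\Gamma_a^c=\Gamma_a^b .
\]
This is recoverable if the points $a+tb$, $1\leq t\leq d_p+1$, are good and $b$ is clean for $\Gamma_a$. At most a fraction $q\beta/2+\ell q\beta+2\varepsilon\leq\eta$ fail to stand, which is (B).

\stage{Step {\rm (T3)}}
Let $\Gamma_a$ be the value occurring at least twice among $p_1(a),p_2(a),p_3(a)$, or $0$ if there is none. Define $\langle p,a\rangle$ from $\Gamma$ as in (T2). Suppose $p_1=p_2$ is intact, and put $B_{p_3}=\emptyset$ when applying Proposition \ref{prop:sample}. If $b$ is clean for $p_1(a)$ and $p_2(a)$, then (b) and (c) recover $p_1^b(a)=p_2^b(a)=p_1^c(a)$. This gives $\Gamma_a^b=p_1^c(a)$, with no information about $p_3$. From here proceed as in (T2), with the array $p_1$ in place of $\Gamma$. We write the families for all three pairs.

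\stage{Step {\rm (T4)}}
In dimension $0$ there is a single tuple $\langle p\rangle$, and $p^b=\langle p\rangle$ has a short proof. Replace $\tau$ everywhere by the formula $\langle p\rangle\neq0$. The targets required by (B) then have short proofs.

\smallskip
Finally, (B) shows that the equation $\omega-1=0$ stands. Append $e+1$ copies of a short derivation of $\omega$ from it.
\end{proof}

\section{The program associated to a plan of registers}\label{sec:registers}

From now on $S\geq4$ is a parameter. {\it Few} means $(\log S)^{O(1)}$, and {\it polynomially many} means $S^{O(1)}$. A formula, a tuple of formulas, or a derivation is {\it shallow} if it has polynomially many distinct subformulas, all of depth $(\log S)^{O(1)}$.

\begin{definition}
A {\it register} is a tuple of polynomially many new variables, its {\it bits}. A {\it parameter} is an arbitrary formula without such bits, treated as an atom. A {\it statement} is a shallow formula in the bits of few registers and in few parameters. A {\it plan} is a list of polynomially many instructions of the kinds below. Some of them may be spoiled. An unspoiled one has the following effect.
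\begin{itemize}
\item {\it Compute} a new register $R$ as a shallow tuple $F$ in few registers and parameters. If these registers are intact, so are $R$ and the statement $R=F$.
\item {\it Infer} a statement $G$. The instruction comes with few alternative lists of few earlier statements, and a shallow derivation of $G$ from each list. If the registers of $G$ and all statements in some list are intact, so is $G$.
\item {\it Quote} a statement of bounded size in parameters only, which is derivable from $\Phi$ in $O(1)$ lines when the parameters are written out. It becomes intact.
\item {\it Vote} on $R_1,R_2,R_3$, citing the statements $R_i=R_{i+1}$ (indices modulo $3$), to create a register $R$. If $R_i=R_{i+1}$ is intact, so are $R$ and $R=R_i$.
\item {\it Name} a bit $x$ of a register by a new parameter $\tau$. If the register is intact, so is the statement $\tau\leftrightarrow x$.
\end{itemize}
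Parameters, including names, are always available.
\end{definition}

\begin{proposition}\label{prop:registers}
Let the instructions of a plan carry positive weights with sum $w\geq1$. Suppose the statement consisting of the parameter $\omega$ is intact whenever the spoiled instructions weigh less than $1$. Then for every $e$ there is an $e$-stable derivation of $\omega$ from $\Phi$ of length $w(e+1)(\log S)^{O(1)}+S^{O(1)}$.
\end{proposition}

\begin{proof}
We implement each instruction by few steps of a program, giving each step the weight of the instruction. An instruction counts as spoiled if one of its steps is. Proposition \ref{prop:tables} then gives the result.

Let $h=\lceil\log S\rceil$ and $H=\{0,\dots,h-1\}$. Take $m=O(\log S/\log h)$ so large that $U=H^m$ can index the bits of any register and the gates of any circuit below. Take $M=O(m)$, then a prime $q=O(Mh)$, and then $\ell=(\log S)^{O(1)}$, each with a sufficiently large constant. Note that $q^M=S^{O(1)}$. Except in the implementation of Name, all tables have dimension $M$, and arguments that are not needed are set to $0$.

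\stage{Terms}
A {\it term} in $a=(a_1,\dots,a_n)$, $n\leq M/2$, is a sum of few products. Each product consists of an arbitrary polynomial in $\F[a]$ and of boundedly many further factors. These are formulas, of degree $0$, or expressions $p(\sigma a)$ with $\sigma$ affine, of degree $d_p$. All our terms have degree $O(Mh)$, hence less than $q-1$.

Along $a+tb$, each factor is provably a polynomial in $t$ whose coefficients are linear in few entries. Multiplying out, a term of degree $d$ is an algebraic array, and its difference equations of degree $d$ are locally derivable. So terms can be stored. Below, to {\it obtain} something means to produce it in few steps, so that it is intact if these steps are unspoiled and the data used are intact.

\stage{Vanishing on $H^n$}
Let $z(x)=\prod_{t\in H}(x-t)$, and let $\lambda_t$, $t\in H$, be the Lagrange basis of degree $h-1$. For a term $\Gamma$ put
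\[
r_i\Gamma=\sum_{t\in H}\lambda_t(a_i)\,\Gamma|_{a_i=t}.
\]
Store $\Gamma_0=\Gamma$ and $\Gamma_i=r_i\Gamma_{i-1}$, and write $\overline\Gamma=\Gamma_n$. A {\it certificate} for $\Gamma$ is an identity $\Gamma=\sum_iz(a_i)Q_i$ with terms $Q_i$.

(i) We obtain certificates of degree $O(\deg\Gamma+nh)$ for $\Gamma-r_i\Gamma$ and for $\Gamma-\overline\Gamma$. Indeed, the difference equations express $\Gamma$ by Lagrange interpolation in $a_i$ at $\deg\Gamma+1$ points. Divide these Lagrange polynomials by $z(a_i)$. The remainders give $r_i\Gamma$, and the quotients give the certificate. For $\Gamma-\overline\Gamma$, add the certificates for the $\Gamma_{i-1}-\Gamma_i$.

(ii) From a certificate for $\Gamma$ we obtain $\overline\Gamma=0$, by asserting $\Gamma_i=\sum_{j>i}z(a_j)(Q_j)_i$ for $i=1,\dots,n$ in turn. A similar induction gives $\overline{\Gamma-\Gamma'}=\overline\Gamma-\overline{\Gamma'}$.

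(iii) We can store $\overline\Gamma$ in a table of degree $nh$. For this, assert in turn that $\Gamma_i$ satisfies the difference equations of degree $ih$ for all directions $b$ supported on the first $i$ coordinates. This is an identity between terms in $(a,b)$, and it is locally derivable from the preceding one and the definition of $\Gamma_i$.

Write $\Gamma\equiv\Gamma'$ for the identity $\overline{\Gamma-\Gamma'}=0$. By (i) and (ii) we can pass from this identity to a certificate and back. Hence we can add few such congruences, multiply them by terms, rewrite them by the ring laws, and substitute variables or elements of $H$ for variables. We have $\Gamma\equiv r_i\Gamma\equiv\overline\Gamma$. By division, we also have $K\equiv0$ for a polynomial $K$ that vanishes on $H^n$.

The identity $\overline\Gamma=0$ does not mention the certificate it came from. So the degrees of certificates do not accumulate. Also, once $\overline\Gamma$ is stored, several alternative arguments can end by asserting this same identity.

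\stage{Selection}
For a condition on points of $H^n$, square brackets denote its indicator polynomial, of degree less than $h$ in each variable. Given a term $Q(u)$ and any map $f\colon U\to H^n$, with $m+n\leq M/2$, we obtain a table $Z$ of degree $mh$ with
\begin{equation}\label{eq:select}
[f(a)=u]\,\bigl(Z(a)-Q(u)\bigr)\equiv0 .
\end{equation}
Let $Q^{(0)}=Q$. Let $Q^{(i)}(a,u_{i+1},\dots,u_n)$ be the table given by (iii) for the term $\sum_{t\in H}[f_i(a)=t]\,Q^{(i-1)}|_{u_i=t}$. On $U\times H^n$ we have $[f(a)=u][f_i(a)=t]=[f(a)=u]\lambda_t(u_i)$. So (i) gives $[f(a)=u](Q^{(i)}-Q^{(i-1)})\equiv0$. Add these congruences and take $Z=Q^{(n)}$.

When $f$ is the identity map, substituting $a$ for $u$ in (\ref{eq:select}) gives $Z\equiv Q$. Therefore
\begin{equation}\label{eq:equal}
[a=u]\,\bigl(Q(a)-Q(u)\bigr)\equiv0 .
\end{equation}
For a partial map $f$ we can also {\it sum out} $u$: from $[f(a)=u]\,\Gamma(a)\equiv0$ we obtain $[a\in\operatorname{dom}f]\,\Gamma(a)\equiv0$, by summing over $H$ in one coordinate of $u$ at a time.

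\stage{Circuits and clauses}
A {\it layer} is either a formula, viewed as a constant function, or a table $Z$ of degree $mh$ in $m$ variables together with $Z^2\equiv Z$. Its {\it nodes} are the $Z(a)$, $a\in U$. Consider a set of clauses of bounded width on the nodes of few layers. Sort the clauses by the sequence of layers and signs of their literals; there are few sorts. Call the set {\it known} if for each sort we have
\[
K(a^1,\dots,a^j)\,Z_1^*(a^1)\cdots Z_j^*(a^j)\equiv0 .
\]
Here $K$ is the indicator of the clauses of that sort, and $Z^*$ is $1-Z$ for a positive literal and $Z$ for a negative one.

We can {\it evaluate} a shallow circuit on the nodes of few layers, that is, obtain one new layer per level, with the clauses describing the gates known. We may assume all gates are NAND gates, and fill up each level with dummy gates. Number the earlier layers $Z_j$ by elements $j\in U$, and put $Y(v,b)=\sum_j[v=j]Z_j(b)$. Apply (\ref{eq:select}) to $1-Y(v,b)Y(v',b')$, with $f$ the wiring of the next level. Substituting $j,j'$ for $v,v'$ gives
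\[
[f(a)=(j,b,j',b')]\,\bigl(Z(a)-1+Z_j(b)Z_{j'}(b')\bigr)\equiv0 .
\]
Since $Z_j^2\equiv Z_j$ and $Z_{j'}^2\equiv Z_{j'}$, this yields the gate clauses. It also yields the same congruence with $Z(a)^2-Z(a)$ as its second factor. Summing out gives $Z^2\equiv Z$.

We can also perform a {\it round of resolution}, which makes known all clauses of a given bounded width that follow from known ones in one inference. Reordering, weakening and merging of literals are done by substitution, by multiplication and by $Z^2\equiv Z$. For resolvents, choose one pivot for each new clause. For each sort and each layer of pivots, multiply the two parent congruences by the indicator of the graph of this choice, add them, and sum out the pivot. Unions are formed by making the sets disjoint and adding.

\stage{The instructions}
An intact register is kept in a layer whose spare nodes are known to be $0$. An intact statement is kept as an evaluated circuit whose output is known as a unit clause. Two evaluations of the same shallow formula are shown equivalent, level by level, in few rounds of resolution. This implements Compute. For Quote, assert directly the clauses on the parameters, and resolve.

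For Infer, first evaluate $G$, and store $\overline\Gamma$ for the term $\Gamma$ expressing its unit clause. Then treat each alternative separately. Let $L_1,\dots,L_n$ be its derivation, with repeated lines omitted. As in the usual reduction of the height of proofs \cite{Kr}, place the lines at the leaves of a balanced binary tree. For a node $v$ with children $v0,v1$ put
\[
A_v=A_{v0}\wedge A_{v1},\qquad B_{v0}=B_v,\qquad B_{v1}=B_v\wedge A_{v0},
\]
where $A_v$ is the line itself at a leaf, and $B_v$ is true at the root. Evaluate all these formulas. Few rounds of bounded width give, for each $j$, either the clause $L_j$ or a clause $L_i\wedge L_{i'}\to L_j$ with $i,i'<j$. Further $O(\log n)$ rounds give $A_v\to L_i$ for the leaves $i$ below $v$, then $B_v\to L_i$ for the leaves to the left of $v$, and then $B_v\to A_v$ from the leaves upwards. At the root this yields all lines, and in particular $G$.

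For Vote, let $Z_i$ hold $R_i$, and store $\overline{Z_i}$ by (iii). From the statement $R_i=R_{i+1}$, resolution and substitution give $Z_i\equiv Z_{i+1}$, whence $\overline{Z_i}=\overline{Z_{i+1}}$. Step (T3) produces $Z$ with $Z\equiv Z_i$. So in each of the three alternatives $Z$ is a layer with spare nodes $0$, and (\ref{eq:equal}) gives the clauses of $R=R_i$.

To name the bit $Z(a)$, store it in a table $p_M$ of degree $0$. For $i=M-1,\dots,0$ store $p_{i+1}(0)$ in a table $p_i$ of dimension $i$ and degree $0$. Apply (T4) to $p_0$. The certificate for $Z^2-Z$, taken at $a\in U$, shows that $Z(a)^2=Z(a)$. So we may assert $Z(a)=\tau$, and (\ref{eq:equal}) gives the required clauses.

Finally, a certificate for the unit clause $\omega$, taken at its node, gives $\omega=1$. These last steps get weight $1$.
\end{proof}

\section{The transfer of a damaged register}\label{sec:transfer}

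A register computed from one that is not intact is in general not intact either. The next proposition stops damage from spreading in this way.

\begin{proposition}\label{prop:transfer}
For each register $R$ there is a plan of total weight $(\log S)^{O(1)}$ that creates a register $R'$ with the following property. If the spoiled instructions of this plan weigh less than $1$, then $R'$ is intact. If moreover $R$ is intact, so is the statement $R'=R$.
\end{proposition}

\begin{proof}
Choose $h,H,m$ as in the preceding proof, but to fit the length of $R$ only. Put $d=mh$, and choose a prime $q=O(d)$ with $q\geq d+2$. These choices are local to the present proof. Let $f\colon\F^m\to\F$ be the polynomial of degree less than $h$ in each variable whose values on $H^m$ are the bits of $R$, padded with zeros. For $y\in\F^j$ let $f_y$ list the values of $f$ at the points whose last $j$ coordinates are $y$.

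Each value is a linear form in the bits of $R$, which we sum along a fixed balanced tree. So $f_y$ is shallow. By induction along that tree, the equations
\begin{equation}\label{eq:slices}
f_y=\sum_{t=1}^{d+1}\gamma_tf_{y+tb}\qquad(y,b\in\F^j)
\end{equation}
have shallow proofs. Call a register $G$ a {\it faithful copy} of $f_y$ if it is intact and, in case $R$ is intact, so is the statement $G=f_y$.

\stage{One copy from six}
Suppose at least five of $G_1,\dots,G_6$ are faithful copies of $f_y$. We make a faithful copy with $O(1)$ instructions, provided these are unspoiled. For $i<i'$ compute the truth value of $G_i=G_{i'}$, and name it $\kappa_{ii'}$. Let $J$ be the first five-element set of indices for which all $\kappa_{ii'}$ with $i,i'\in J$ are true. For $n=1,2,3$ compute
\[
W_n=\begin{cases}
G_i\ \mbox{ for the least } i\in J\cap\{2n-1,2n\}, &\mbox{if $J$ exists},\\
0,&\mbox{otherwise}.
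\end{cases}
\]
This uses only the two registers $G_{2n-1},G_{2n}$ and fifteen parameters. The statement $W_n=W_{n+1}$ can be inferred from the definitions of $W_n$, of $W_{n+1}$, and of the four names that compare their inputs. For some $n$ modulo $3$ all of these are intact. A vote therefore gives an intact register $W$, with $W=W_n$ intact.

If $R$ is intact, the five faithful copies provably equal $f_y$. Then $J$ provably exists, and $W=f_y$ follows. We infer this with six alternatives, one for each choice of the five copies.

Iterating the construction four times, we make one faithful copy out of $\nu=6^4$ copies, provided fewer than $16$ of them are unfaithful.

\stage{Assembling $f$}
Put $\beta_0=(\nu q)^{-2}$. For $j=m,\dots,0$ we make copies $G_y$ of all $f_y$, $y\in\F^j$, of which at most a fraction $\beta_0$ are unfaithful. The work is done in rounds, with few instructions for each index $y$. If each instruction of a round has weight $1/(\alpha q^j)$, then less than a fraction $\alpha$ of the indices have a spoiled instruction. Such a round weighs $(\log S)^{O(1)}/\alpha$.

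For $j=m$, compute the single value $f(y)$ from $R$, name its bits, and compute $G_y$ from the names. If these instructions and the inference of $G_y=f_y$ are unspoiled, then $G_y$ is faithful, whether or not $R$ is intact. Take $\alpha=\beta_0$.

Suppose at most a fraction $\beta\leq\beta_0$ of the copies at level $j$ are unfaithful. Choose $\nu$ directions $b$ for each $y$ by Proposition \ref{prop:sample}, with $\mu=1$, $r=13$ and $g=q$. Compute the $\nu$ registers $\sum_t\gamma_tG_{y+tb}$, and merge them into one as above. By (\ref{eq:slices}), each of these registers is a faithful copy of $f_y$ if its summands are faithful. With $\alpha=\beta/4$, at most a fraction $3\beta/4$ of the new copies are unfaithful.

After $O(\log q)$ such rounds the bound is at most $\beta_0/(2q)$. Now concatenate $q$ copies of level $j$ to make each copy of level $j-1$, with $\alpha=\beta_0/2$. This brings the bound back to $\beta_0$.

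There are $O(m\log q)$ rounds, each with $1/\alpha=q^{O(1)}$. At level $0$ there is only one index, so its copy is faithful. Read off $R'$ from it and infer $R'=R$, with weight $1$.
\end{proof}

Multiplying all weights in this plan by $w$ gives a {\it transfer of weight $w$}. We call it spoiled if its spoiled instructions weigh at least $w$, and treat it as a single instruction of weight $w$. This understates the total weight of a plan by a factor $(\log S)^{O(1)}$ only. Transfers are never applied inside other transfers.

We shall arrange instructions on balanced binary trees with polynomially many weighted leaves. Each node $v$ carries few instructions, and each of them has as its weight the total weight of the leaves below $v$. Let $|v|$ be the number of these leaves. A node is spoiled if one of its instructions is. It is {\it clear} if neither it nor any ancestor is spoiled. A leaf that is not clear is {\it lost}. Thus the lost leaves weigh no more than the spoiled instructions, and the whole tree weighs $(\log S)^{O(1)}$ times as much as its leaves.

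\begin{proposition}\label{prop:tree}
Let each node $v$ of such a tree have a shallow integer expression $c_v$ with $O(\log S)$ digits, whose few registers are intact when $v$ is clear. Suppose that, for clear $v$, the following has a shallow derivation from few intact statements, the choice of which depends only on $v$ and on which of its children are clear:
\begin{itemize}
\item[(i)] $c_v\leq0$, if $v$ is a leaf;
\item[(ii)] $c_v\leq x_0+x_1$ otherwise, where $x_i$ is $c_{vi}$ if the child $vi$ is clear, and $|vi|$ if it is not.
\end{itemize}
Then, after adding few inferences at each node, a clear root has an intact statement $c_{\rm root}\leq t$, with $t$ at most twice the number of lost leaves.
\end{proposition}

\begin{proof}
Let the tree have $u$ leaves and height at most $D\geq1$, where $D=O(\log S)$. Consider the integers in $[0,2u]$ with at most $2+\lceil\log D\rceil$ significant binary digits. There are few of them, and rounding up to this precision multiplies a number by at most $1+1/(2D)$. For each node $v$ and each such $t$, infer $c_v\leq t$. At an inner node, take as alternatives all ways of using, for each child, either the number $|vi|$ or a statement $c_{vi}\leq t_i$, with sum at most $t$. By induction, a clear node of height $j$ with $n$ lost leaves below it has an intact statement with $t\leq(1+1/(2D))^jn\leq2n$.
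\end{proof}

\section{Main results}

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on the calculus, with the following property. Let $\Theta(I,\omega)$ have a proof of length at most $S$, where $S\geq4$ and $S\geq s(\omega)+\sum_i\sum_{\phi\in\Phi_i}s(\phi)$. Then for every $e\geq0$ there is an $e$-stable derivation of $\omega$ from $\Phi_1\cup\dots\cup\Phi_k$ of length at most
\[
(e+1)\,\|I,\omega\|\,(\log S)^C+S^C .
\]
\end{theorem}

\begin{proof}
By Proposition \ref{prop:registers} it suffices to give a plan of weight $\|I,\omega\|(\log S)^{O(1)}$ that makes $\omega$ intact whenever the spoiled instructions weigh less than $1$.

Give each member $\phi$ of $\Phi_i$ the weight $w(\phi)=2/(e_i+1)$, and give the conclusion $\omega$ the weight $1$. For a subformula $\psi$ of any of these formulas, let $w'(\psi)$ be the total weight of those in which it occurs. By (\ref{eq:norm}), $\sum_\psi w'(\psi)\leq2\|I,\omega\|$.

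\stage{Reading the premises}
Take a tree with one leaf of weight $w'(\psi)$ for each $\psi$. That leaf computes a one-bit register from the parameter $\psi$. An inner node transfers the registers of its two children, and concatenates the results. By Proposition \ref{prop:transfer}, the register of every unspoiled node is intact. The root has weight at least $1$, so its register $X=(X_\psi)_\psi$ is intact. If the leaf $\psi$ is clear, the statement $X_\psi\leftrightarrow\psi$ follows from the intact statements along its path. Infer it, with weight $w'(\psi)$.

For $\psi=\alpha\wedge\beta$, quote the statement $\psi\leftrightarrow\alpha\wedge\beta$ in three parameters, and infer the {\it constraint} $X_\psi\leftrightarrow X_\alpha\wedge X_\beta$. Both instructions have weight $w'(\psi)$. Treat $\vee$ and $\neg$ likewise.

For a premise $\phi$, let $A_\phi$ be the balanced conjunction of $X_\phi$ and the constraints of all subformulas of $\phi$. Quote $\phi$, and infer $A_\phi$ one conjunct at a time, by $O(s(\phi))$ instructions of weight $w(\phi)$. In the same way, with weight $1$, infer the conjunction $A$ of the constraints of the subformulas of $\omega$.

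For each $i$, take a further tree with the members of $\Phi_i$ as its leaves, weighted by $w$. A leaf $\phi$ also counts as spoiled if $A_\phi$ is not intact. Apply Proposition \ref{prop:tree}, letting $c_v$ count the false $A_\phi$ below $v$.

So far, each instruction has weight at least the total $w$-weight of the formulas, among the premises and $\omega$, whose treatment it can disrupt. Hence the disrupted formulas weigh less than $1$. In particular $A$ and $X_\omega\leftrightarrow\omega$ are intact, and fewer than $(e_i+1)/2$ members of $\Phi_i$ are lost. The root of the $i$th tree is therefore clear, and its bound $t$ is at most $e_i$. By $O(k+1)$ inferences of weight $1$ we get the intact statement
\[
G:\qquad A\wedge\bigwedge_{i=1}^k\bigl(\mbox{at most $e_i$ of the $A_\phi$, $\phi\in\Phi_i$, are false}\bigr).
\]
Since $k+1\leq\|I,\omega\|$, the weight used so far is within the required bound.

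\stage{Preparing the given proof}
The formula $G\to X_\omega$ has a proof $\pi$ of length $S^{O(1)}$. To see this, substitute the bit $X_x$ for each variable $x$ of $I$ and $\omega$ in the proof of $\Theta(I,\omega)$, and write $\phi^*$ for the image of $\phi$. Induction on subformulas proves $A_\phi\to\phi^*$ and $A\wedge\omega^*\to X_\omega$. Induction along the adder trees then compares the counts.

The proof $\pi$ need not be shallow, so we abbreviate its formulas by variables, as in \cite{CR}. Let $\Sigma$ consist of the subformulas of $G\to X_\omega$ and, for each use in $\pi$ of an axiom scheme or of modus ponens, the instances of all subformulas of that scheme or rule. List $\Sigma$ as $\chi_1,\dots,\chi_n$ by increasing size, so that $n=S^{O(1)}$. For a string $Y=(Y_1,\dots,Y_n)$, let the equation $E_j$ say that $Y_j$ equals
\begin{itemize}
\item[---] $\chi_j$, if this is a bit of $X$;
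\item[---] the main connective of $\chi_j$ applied to the corresponding earlier bits of $Y$, if $\chi_j$ is compound and its immediate subformulas lie in $\Sigma$;
\item[---] $0$ otherwise.
\end{itemize}
From $E_1,\dots,E_n$ one derives the bit of each line of $\pi$ in turn, by $O(1)$ lines of bounded size each. Hence $G\to X_\omega$ has a shallow derivation from these equations.

Let $\pr(Y)$ be the largest $j\geq0$ such that $E_1,\dots,E_j$ hold. Let $\nxt(Y)$ be $Y$ with the bit of index $\pr(Y)+1$ negated, if there is such a bit. Both are shallow in $X$ and $Y$. Arguing by cases on $\pr(Y)$, we get a shallow derivation from $G$ of
\begin{equation}\label{eq:progress}
X_\omega\ \vee\ \pr(\nxt(Y))>\pr(Y).
\end{equation}
So, unless $X_\omega$ holds, one and the same operation always increases a bounded quantity. We now repeat it in such a way that no single use of it is indispensable.

\stage{Running the given proof}
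Take a tree with $u=2n+2$ leaves, each of weight $4/u$. Its root is clear, and fewer than $u/4$ leaves are lost. Each node $v$ receives a register $P_v$ and returns a register $Q_v$. The root computes $P_{\rm root}=0$. A leaf computes $Q_v=\nxt(P_v)$. An inner node does the following.
\begin{enumerate}
\item It hands $P_{v0}=P_v$ to its left child, and transfers $Q_{v0}$ to $Q'_{v0}$.
\item It computes $P_{v1}$ as whichever of $P_v$ and $Q'_{v0}$ has the larger value of $\pr$.
\item It hands $P_{v1}$ to its right child, and transfers $Q_{v1}$ to $Q'_{v1}$.
\item It computes $Q_v$ as whichever of $P_{v1}$ and $Q'_{v1}$ has the larger value of $\pr$.
\end{enumerate}
Ties go to the first register. By Proposition \ref{prop:transfer} and induction from the root, $P_v$ and $Q_v$ are intact for every clear $v$, whatever happens below $v$. Put
\[
c_v=\begin{cases}0&\mbox{if $X_\omega$ is true},\\
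|v|+\pr(P_v)-\pr(Q_v)&\mbox{otherwise}.\end{cases}
\]
Condition (i) of Proposition \ref{prop:tree} is (\ref{eq:progress}). For (ii), assume $\neg X_\omega$. If the left child is clear, the statement $Q'_{v0}=Q_{v0}$ is intact, and gives $\pr(P_{v1})-\pr(P_v)\geq|v0|-c_{v0}$. If it is not clear, the definition of $P_{v1}$ alone gives $\pr(P_{v1})-\pr(P_v)\geq0$. The right child is treated alike, and adding the two inequalities gives (ii).

We thus have an intact statement $c_{\rm root}\leq t$ with $t<u/2=n+1$. If $X_\omega$ were false, we would have $c_{\rm root}\geq u-n=n+2$. So infer $X_\omega$, with one alternative for each of the few possible $t$, and then infer $\omega$. Both inferences have weight $1$. This last tree adds $(\log S)^{O(1)}$ to the weight of the plan.
\end{proof}

\begin{corollary}\label{cor:fraction}
Let $S\geq4$.
\begin{itemize}
\item[(i)] A tautology $\omega$ with a proof of length $S\geq s(\omega)$ has, for every $e$, an $e$-stable proof of length $(e+1)s(\omega)(\log S)^{O(1)}+S^{O(1)}$.
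\item[(ii)] Let $\Phi$ consist of $u\leq S$ formulas of bounded size, and remain unsatisfiable after the deletion of any $e^*$ of them. Suppose $\Theta((\Phi;e^*),\bot)$ has a proof of length $S$. Then $\Phi$ has a refutation of length $S^{O(1)}$ that survives the deletion of any fraction
\[
\frac{e^*+1}{u}\cdot\frac1{(\log S)^{O(1)}}
\]
of its lines.
\end{itemize}
\end{corollary}

\begin{proof}
For (i) take $k=0$. In (ii) we have $\|(\Phi;e^*),\bot\|=O(u/(e^*+1))$. Enlarge $S$ by a constant factor, and take $e=\lceil S^C\rceil$.
\end{proof}

We next use the notation of \cite{MP} for \L$_\infty$. For $I$ with $k\geq1$ in the variables $X_1,\dots,X_n$, put $E=\max(2,e_1,\dots,e_k)$ and
\begin{align*}
\theta_I&=\bigwedge_{t=1}^n\bigl((X_t^E\leftrightarrow\neg X_t)\vee(X_t\leftrightarrow\neg\,E\centerdot X_t)\bigr),\\
\phi_I&=\bigvee_{i=1}^k\Bigl(\bigl(\bigodot_{\psi\in\Phi_i}\psi^\ddagger\bigr)\to(X_1\vee\neg X_1)^{e_i+1}\Bigr).
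\end{align*}
This is the pair of \cite[Theorem 5.2]{MP}, except that the outer connective of $\phi_I$ is printed there as a conjunction. The instance $(\{X_1\},\{\neg X_1\};0,0)$ shows that a disjunction is needed.

\begin{corollary}\label{cor:luk}
Let $\phi_I$ be derivable from $\theta_I$ in $S$ lines from the four axiom schemes of \L$_\infty$ by modus ponens, where $S\geq4$ and $S\geq\sum_i\sum_{\psi\in\Phi_i}s(\psi)$. Then for every $e$, the set $\Phi_1\cup\dots\cup\Phi_k$ has an $e$-stable boolean refutation of length $(e+1)\|I,\bot\|(\log S)^{O(1)}+S^{O(1)}$.
\end{corollary}

\begin{proof}
Give each variable the value $E/(E+1)$ or $1/(E+1)$, according as it is true or false. Every \L$_\infty$-formula then has one of the values $j/(E+1)$. By recursion on the formula, code this value by $O(\log S)$ boolean formulas, reading codes above $E+1$ as $E+1$. That an axiom has value $1$, and that a use of modus ponens preserves the value $1$, are instances of tautologies in $O(\log S)$ variables. Each conjunct of $\theta_I$ depends on one variable and has value $1$. So $S^{O(1)}$ lines prove that $\phi_I$ has value $1$.

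The value of $\psi^\ddagger$ is $1$ if $\psi$ is true, and $E/(E+1)$ otherwise \cite[Proposition 4.3]{MP}. This has a proof of polynomial length by induction on $\psi$. If $f_i$ members of $\Phi_i$ are false, the $i$th $\odot$-product therefore has the value $\max(0,1-f_i/(E+1))$, as one proves one factor at a time. Thus the $i$th disjunct has value $1$ only if $f_i>e_i$. This proves $\Theta(I,\bot)$ in $S^{O(1)}$ lines, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{theorem}\label{thm:linear}
There is a constant $C$ such that every tautology $\omega$ in $n$ variables has, for every $e$, an $e$-stable proof of length at most $C\,s(\omega)\,(e+2^{C2^n})$. In particular, $\omega$ has a proof that survives the deletion of any fraction $1/(2C\,s(\omega))$ of its lines.
\end{theorem}

\begin{proof}
We apply Proposition \ref{prop:tables} with $q=5$, $M=2^{n+1}$, a constant $\ell$, and $O(s(\omega))$ steps of weight $1$. View $\F^{2^n}$ as the ring of functions $a\colon\{0,1\}^n\to\F$. Let $a^{j,v}$ be $a$ with its $j$th argument frozen at $v$. Store the following tables of degree $1$:
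\[
p_0(a)=a(0,\dots,0),\qquad
p_j(a)=(1-X_j)\,p_{j-1}(a^{j,0})+X_j\,p_{j-1}(a^{j,1}).
\]
For $j=0,\dots,n$ assert
\begin{equation}\label{eq:mult}
p_j(a)\,p_j(b)=p_j(ab).
\end{equation}
Each instance is locally derivable from the definition of $p_j$ and the preceding identity.

We must check that (\ref{eq:mult}) is algebraic. A difference equation of degree $3$ over $\F$ says that five values sum to $0$. The left side has degree $2$, and so satisfies it. For the right side, the difference equations of $p_j$ give
\[
p_j(x)+p_j(y)=2p_j((x+y)/2)=p_j(x+y)+p_j(0).
\]
The five points $x_t=(a+ta')(b+tb')$, $t\in\F$, sum to $0$. Hence $\sum_tp_j(x_t)=5p_j(0)=0$, in $O(1)$ lines.

Let $\pi_ja$ be $a$ with all arguments after the $j$th frozen at $0$. For $j=n,\dots,0$ assert $p_n(\pi_ja)=p_j(\pi_ja)$. Each of these follows from the preceding one and the definition of $p_{j+1}$. They give, in $O(1)$ lines each, $p_j(c)=c$ for constant functions $c$, and then $p_n(x_j)=X_j$ for the $j$th coordinate function $x_j$.

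Let $\hat\psi$ be the truth table of $\psi$. For each subformula $\psi$ of $\omega$ in turn, assert the $0$-dimensional identity $p_n(\hat\psi)=\psi$. This is locally derivable from (\ref{eq:mult}), from $p_n(1-a)=1-p_n(a)$, and from the identities for the immediate subformulas. Since $\hat\omega=1$, we may finally assert $\omega=1$.
\end{proof}

By Proposition \ref{prop:lower}(ii), the fraction $\Omega(1/s(\omega))$ is optimal whenever a constant proportion of the subformulas of $\omega$ are essential. An example is $\neg\neg\cdots\neg\neg(X_1\vee\neg X_1)$.

\section{Concluding remarks}

Mundici and Picardi proposed the fraction of dubious premises that can be removed as a measure of how safely a conclusion is drawn. For premises of bounded size, Corollary \ref{cor:fraction}(ii) shows that distrusting the derivation as well lowers this measure by at most a factor polylogarithmic in $S$.

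This depends on the strength of Hilbert calculi, and the analogue of Theorem \ref{thm:linear} for resolution is false. Take $O(n)$ clauses of width three whose resolution refutations all contain a clause of width $w=\Omega(n)$ \cite{BW}. As in \cite{Be}, replace each variable by the parity of two new ones, and give a random value to a random member of each pair. A given clause remains unsatisfied and of width at least $w$ with probability at most $(3/4)^w$. Every refutation contains such a clause, so an $e$-stable resolution refutation has at least $(e+1)(4/3)^w$ lines.

This is a common way of proving lower bounds: find a random set $D$ of formulas that always meets every proof of $\omega$, but contains any given formula with probability at most $1/L$. Such a set meets an $e$-stable proof in more than $e$ lines, so the proof has length at least $(e+1)L$. For Hilbert calculi, Theorem \ref{thm:linear} forces $L=O(s(\omega))$. Hence no argument of this form can give a superlinear lower bound on the number of lines. Comparable limitations are known for circuits \cite{Ra} and for branching programs \cite{Po}.

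Our constructions use very long formulas, and we claim no polynomial bound on the number of symbols. We also leave open whether the factor $(\log S)^C$ can be removed from Theorem \ref{thm:main}, and whether derivations in \L$_\infty$ itself can be made stable at a similar price. Proposition \ref{prop:transfer} relies on the fact that a name is true or false even when the register it came from has been destroyed, and this fails in \L$_\infty$.

\end{document}
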